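\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\rmin}{\underline{\rho}}

\title{Which consultants are indispensable\\ in a dynamic investment problem?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
Before acting, an investor can buy signals from several consultants, one at a time and at a fixed cost. Cornfeld, Lehrer, and Solan (2024) showed that with two states and a small cost, every optimal strategy uses a consultant who may reveal either state, provided his rivals can never rule out a state. We find the exact condition for this conclusion, with any finite number of states and actions: there must be one state in which the consultant can prove which action is best. If there is no such state, we construct rivals in whose presence no optimal strategy ever consults him. We also show that a revealing consultant is consulted \emph{first} once the cost is below an explicit threshold. With two states, the threshold is sharp up to a constant factor for every set of rivals.
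\end{quote}

\section{Introduction}

Evidence comes in two kinds. Most of it makes one possibility more likely than another, while some of it eliminates a possibility altogether. A decision maker who pays for evidence has to choose between sources of the two kinds, and sources of the second kind often remain silent for a long time. In this paper we ask when such a source cannot be replaced, however accurate the competing sources are.

Medical diagnosis illustrates the question. One test may exclude a single disease out of several, another may occasionally confirm a disease, and the remaining tests only shift the odds. An investor who examines a firm faces a similar menu: an audit can exclude some scenarios, whereas a market forecast excludes none.

We work in the framework of Cornfeld, Lehrer, and Solan (2024), henceforth CLS. An investor repeatedly pays a cost $c$ to a consultant of her choice, observes his signal, and eventually selects an action. Call a consultant \emph{inconclusive} if none of his signals rules out a state. The main theorem of CLS concerns two states and a consultant who can reveal each of them. It says that if his rivals are inconclusive and $c$ is small, then every optimal strategy consults him with positive probability. Call a consultant with this property \emph{indispensable}.

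Our main result, Theorem~\ref{thm:main}, characterizes the indispensable consultants, and sets of consultants, for any finite number of states and actions. A consultant \emph{certifies} a state if, in that state, his signals can eventually rule out all the states that call for a different action. We prove that a consultant is indispensable if and only if he certifies at least one state. If he does, then in that state he is consulted with probability tending to one, even when the rivals can rule out states, as long as they do not certify the same state.

The converse is the harder part. An optimal strategy must be optimal after every history, however unlikely. An unlikely history may leave just two plausible states, one of which the consultant can rule out, and then he becomes valuable. In fact, when each state has its own best action and there is a single rival, such a history exists for every consultant who is not inconclusive (Theorem~\ref{thm:single}). We therefore design several rivals so that the investor, in her own interest, keeps her belief away from these situations along every history.

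We then ask how small the cost has to be. Suppose that in state $\omega$ one signal of the consultant proves the best action with probability $\ep_\omega$, and that the rivals supply evidence at the Kullback--Leibler rate $D_\omega$. Theorem~\ref{thm:threshold} shows that every optimal strategy \emph{starts} with this consultant if
\[
c\le \kappa\exp\Bigl(-\max_\omega D_\omega/\ep_\omega\Bigr),
\]
where $\kappa$ does not depend on the consultant. With two states, if he reveals only the state $r$, and does so with probability $\ep$, then for $c\le\kappa\,\ep\, e^{-D_r/\ep}$ the investor never takes the action that suits $r$ without consulting him. Theorem~\ref{thm:sharp} shows that with two states both thresholds are sharp up to a constant factor, for every set of rivals.

\paragraph{Related literature}
The closest work is CLS. Their theorem gives a sufficient condition for two states, with an unspecified threshold, and they obtain further structure for symmetric three-signal consultants. The sufficiency part of Theorem~\ref{thm:main} develops their idea of comparing an optimal strategy with one that looks for a revealing signal.

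Sequential testing originates with Wald (1945), and the sequential choice of experiments with Chernoff (1959), who introduced the rates $D_\omega$. Asymptotically optimal procedures were studied further by Kiefer and Sacks (1963), Keener (1984), Lalley and Lorden (1986), and Naghshvar and Javidi (2013). Recently, Li and Liu (2026) ranked experiments by their value under cheap sequential sampling, and Peng and Cheng (2026) studied how the expected sample size changes when an experiment is deleted from a menu. Both papers assume that no signal rules out a state. These works estimate values, and an estimate of the value does not determine whether an exactly optimal strategy uses an experiment on a rare history. We borrow two tools from this literature: change of measure, and a bound on the posterior error at stopping of the kind found in Kiefer and Sacks (1963) and Lorden (1967).

In information theory it is known that a channel output which rules out an input permits error-free decisions in finite expected time (Burnashev, 1976). Che and Mierendorff (2019) solve a two-state model of attention with conclusive Poisson signals. The rivals in our construction resemble the tests used in search problems, where one examines the most likely location (Casta\~n\'on, 1995; Cohen and Zhao, 2015), and Lemma~\ref{lem:exchange} is an interchange argument of a type familiar from search and scheduling.

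\paragraph{The structure of the paper}
Sections~\ref{sec:model} and~\ref{sec:basic} contain the model and two preliminary lemmas. The characterization is stated in Section~\ref{sec:main}, and its converse part is proved in Section~\ref{sec:converse}. Section~\ref{sec:threshold} derives the cost thresholds, and Section~\ref{sec:sharp} proves their sharpness. Section~\ref{sec:single} treats a single rival. The preliminary lemmas are proved in the appendix.

\section{The Model and the Main Results}

\subsection{The Model}\label{sec:model}

Let $\Omega$ be a finite set of states and $A$ a finite set of actions, with payoffs $u(a,\omega)\in[0,1]$. We assume that each state $\omega$ has a unique best action $a_\omega$. Put
\[
\Omega_a=\{\omega: a_\omega=a\},\qquad A^*=\{a:\Omega_a\neq\emptyset\},\qquad k=|A^*|,
\]
and assume $k\ge2$. Two states \emph{conflict} if their best actions differ. The prior $p_0$ has full support, and $\pmin=\min_\omega p_0(\omega)$.

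A consultant $j$ has finitely many signals, and sends the signal $s$ in state $\omega$ with probability $S_j(s|\omega)$. Given the state, signals are independent. All sets of consultants are finite. In the problem $G=(p_0,J,c)$, the investor at each stage either pays $c\in(0,1)$ for a signal from a member of $J$, or selects an action and stops. A \emph{strategy} specifies her choice after every history of consultants and signals. She maximizes her expected payoff net of payments. An optimal randomized strategy is a mixture of optimal pure ones, so we consider only pure strategies. The model of CLS is the case $\Omega=\{r,\ell\}$, $A=\{R,L\}$, $a_r=R$, $a_\ell=L$.

It is convenient to measure losses in units of $c$. Let $\rho(a,\omega)=u(a_\omega,\omega)-u(a,\omega)$ be the regret, let $\rmin$ be its smallest positive value, and write $\rho(a,p)=\sum_\omega p(\omega)\rho(a,\omega)$. Denote by $\tau$ the number of consultations and by $\hat a$ the selected action. The \emph{loss} of a strategy $\sigma$ in state $\omega$ and at the belief $p$, and the minimal loss, are
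\[
w_\omega(\sigma)=\E_\omega\Bigl[\tau+\frac{\rho(\hat a,\omega)}{c}\Bigr],\qquad
w(p,\sigma)=\sum_\omega p(\omega)w_\omega(\sigma),\qquad
W_J(p)=\inf_\sigma w(p,\sigma).
\]
A strategy is optimal at $p$ exactly when it attains $W_J(p)$. We write $\Prob_\omega$ for probability given the state, and $\Prob_p=\sum_\omega p(\omega)\Prob_\omega$.

\begin{definition}
Consultant $j$ \emph{refutes} $\theta$ at $\omega$ if $S_j(s|\omega)>0=S_j(s|\theta)$ for some signal $s$. He is \emph{inconclusive} if he refutes no state at any state. A set of consultants \emph{certifies} $\omega$ if every state that conflicts with $\omega$ is refuted at $\omega$ by one of its members. The set is \emph{separating} if for every two conflicting states $\omega,\theta$ it has a member $j$ with $S_j(\cdot|\omega)\ne S_j(\cdot|\theta)$.
\end{definition}

Separation is the usual requirement that the best action can be learned in the limit. With two states it says that some consultant is informative.

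\subsection{Basic properties of optimal strategies}\label{sec:basic}

The two lemmas of this section are standard in kind, and are proved in the appendix. Let $P_j(p,s)$ be the probability that $j$ sends $s$ at the belief $p$, and let $p^{j,s}$ be the resulting posterior.

\begin{lemma}\label{lem:basic}
For every $J$ and $c$, an optimal strategy exists at every belief. The function $W_J$ is continuous and satisfies
\begin{equation}\label{eq:bellman}
W_J(p)=\min\Bigl\{\min_{a\in A}\frac{\rho(a,p)}{c},\ \min_{j\in J}\Bigl[1+\sum_sP_j(p,s)W_J(p^{j,s})\Bigr]\Bigr\}.
\end{equation}
After a history of positive probability, the continuation of an optimal strategy is optimal at the posterior.
\end{lemma}

\begin{lemma}\label{lem:stop}
Let $J'$ be separating. There is $K\ge1$, depending only on $J'$ and $u$, such that for every $J\supseteq J'$ and every $c$, if selecting $a$ immediately is optimal at $p$, then $p(\Omega\setminus\Omega_a)\le Kc$.
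\end{lemma}

In particular, an optimal strategy selects an action that is not the best one with probability at most $Kc$.

\subsection{Certifying consultants}\label{sec:main}

\begin{definition}
A set of consultants $J^+$ is \emph{indispensable} if for every set $J^-$ of inconclusive consultants such that $J^+\cup J^-$ is separating, there is $C>0$ such that for all $c\le C$, every optimal strategy in $(p_0,J^+\cup J^-,c)$ consults a member of $J^+$ with positive probability.
\end{definition}

\begin{theorem}\label{thm:main}
A set of consultants $J^+$ is indispensable if and only if it certifies at least one state. More precisely:
\begin{itemize}
\item[(i)] Suppose that $J^+$ certifies $\omega$. Let $J^-$ be any set of consultants that does not certify $\omega$, such that $J^+\cup J^-$ is separating. There are $B,C>0$ such that for all $c\le C$, every optimal strategy in $(p_0,J^+\cup J^-,c)$ satisfies
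\[
\E_\omega[\tau]\le B,\qquad
\Prob_\omega(\text{a member of $J^+$ is consulted})\ge1-\frac{B}{\ln(1/c)}>0.
\]
The constants depend on the prior only through a lower bound on $\pmin$.
\item[(ii)] Suppose that $J^+$ certifies no state. There are a separating set $J^-$ of $k+1$ inconclusive consultants and $C>0$ such that for all $c\le C$, every optimal strategy in $(p_0,J^+\cup J^-,c)$ consults a member of $J^+$ with probability zero.
\end{itemize}
\end{theorem}

Inconclusive consultants certify no state, so the equivalence follows from (i) and (ii).

\begin{proof}[Proof of part (i)]
Let $\sigma$ be optimal. For each state that conflicts with $\omega$, fix a member of $J^+$ and a signal of his that refutes this state at $\omega$. This gives a list of $n<|\Omega|$ consultations. Let $F$ be the event that all of them produce the designated signals. Then $\ep:=\Prob_\omega(F)>0$, and $F$ is impossible in the states that conflict with $\omega$.

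Let $\sigma'$ perform these $n$ consultations, select $a_\omega$ if $F$ occurs, and otherwise discard the signals and follow $\sigma$. In every state $\theta$ we have $w_\theta(\sigma')=n+(1-\Prob_\theta(F))w_\theta(\sigma)$. Since $\sigma$ is optimal, $\sum_\theta p_0(\theta)\Prob_\theta(F)w_\theta(\sigma)\le n$. Hence
\begin{equation}\label{eq:bounded}
\E_\omega[\tau]\le w_\omega(\sigma)\le \frac{n}{\ep\,\pmin}.
\end{equation}

Since $J^-$ does not certify $\omega$, some conflicting state $\theta$ is refuted at $\omega$ by no member of $J^-$. Let $\beta\in(0,1)$ be a lower bound on the positive signal probabilities of all the consultants. Consider a history of length $t$ that has positive probability in state $\omega$ and involves only members of $J^-$. Its probability is at least $\beta^t$ both in $\omega$ and in $\theta$, so each of these states has posterior probability at least $\pmin\beta^t$. Every action is wrong in one of them. If $\sigma$ stops at this history, Lemma~\ref{lem:stop} gives $\pmin\beta^t\le Kc$, that is,
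\[
t\ge \frac{\ln(\pmin/(Kc))}{\ln(1/\beta)}.
\]
Together with \eqref{eq:bounded} and Markov's inequality, this proves the claim.
\end{proof}

\begin{remark}
With two states, part (i) requires only one state that $J^+$ can reveal and the rivals cannot. Theorem~1 of CLS is worded for all priors and for rivals none of whom can reveal both states. Its proof takes the prior to be interior and the rivals to be inconclusive, and this is how we read it. Some such restriction is needed. Let one rival announce $r$ with probability $0.9$ in state $r$, let another do the same for $\ell$, and let $j_*$ announce the true state with probability $0.1$; otherwise all three are silent. Alternating between the rivals shows that $W_J\le 2/0.9$. If consulting $j_*$ were optimal at $p$, then \eqref{eq:bellman} would give $W_J(p)=1+0.9W_J(p)$, so $W_J(p)=10$. Thus $j_*$ is never consulted.
\end{remark}

\subsection{Consultants who certify no state}\label{sec:converse}

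We now prove the converse. The rivals will keep the belief on a star-shaped set, on each ray of which one action gains weight while the remaining states keep their prior proportions. A state that cannot be refuted then always accounts for a fixed share of the remaining doubt, so ruling out other states is worth less than one consultation. The main task is to show that no optimal strategy leaves the star.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For each $\omega$, fix a conflicting state $f(\omega)$ that no member of $J^+$ refutes at $\omega$. Let $\beta\in(0,1)$ be a lower bound on the positive signal probabilities of the members of $J^+$, and put
\[
\gamma=\beta\,\pmin\,\rmin,\qquad \nu=\gamma\,\pmin/8 .
\]
We take a large number $\lambda\ge3$, and then a small $C$ that depends on $\lambda$. In this proof, the constants in $O(\cdot)$ and the required size of $\lambda$ depend only on $p_0$, $u$, and $J^+$.

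\medskip\noindent\emph{Step 1: The rivals.}
For $a\in A^*$, consultant $j_a$ answers yes or no. He says yes with probability $\lambda/(\lambda+1)$ in the states of $\Omega_a$, and with probability $1/(\lambda+1)$ in the other states. Consultant $j_0$ is silent with probability $\nu$. When he speaks in state $\omega$, he names $a_\omega$ with probability $\lambda/(\lambda+k-1)$, and each other action of $A^*$ with probability $1/(\lambda+k-1)$. These $k+1$ consultants form $J^-$. They are inconclusive, and $J^-$ is separating.

For $d\in A^*$ and an integer $n\ge0$, let $q^{d,n}$ be the belief obtained from $p_0$ by multiplying the weights of the states in $\Omega_d$ by $\lambda^n$ and normalizing. These beliefs form the \emph{star}, whose center is $q^{d,0}=p_0$. The \emph{prescribed} consultant is $j_0$ at the center, and $j_d$ at $q^{d,n}$ for $n\ge1$. The former leads to $p_0$ or to some $q^{d,1}$, and the latter to $q^{d,n\pm1}$. If $k=2$, then every member of $J^-$ keeps the belief on the star. By Lemma~\ref{lem:basic} and induction, it suffices to prove the following.

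\medskip\noindent\emph{Claim.} At a belief on the star, no optimal strategy starts with a member of $J^+$. If $k\ge3$, an optimal strategy that does not stop at once starts with the prescribed consultant.

\medskip\noindent\emph{Step 2: A benchmark.}
Put $\mu=(\lambda-1)/(\lambda+1)$, and for $z\ge0$ define
\[
g(z)=\min_{i\in\{0,1,2,\dots\}}\bigl\{i/\mu+z\lambda^{-i}\bigr\}.
\]
For $t\in[1/\lambda,1]$ we have
\begin{equation}\label{eq:g}
g(z)\le g(tz)+1-t+O(1/\lambda).
\end{equation}
Indeed, let $i$ attain $g(tz)$, and put $y=z\lambda^{-i}$. If $y\le1$, using $i$ for $g(z)$ gives $g(z)-g(tz)\le1-t$. If $y>1$, using $i+1$ gives $g(z)-g(tz)\le1/\mu-(t-1/\lambda)y\le1/\mu+1/\lambda-t$. For large $\lambda$, repeated use of \eqref{eq:g} with $t=\gamma$ yields
\begin{equation}\label{eq:gamma}
m+g(\gamma^mz)\ge g(z)+m\gamma/2,\qquad m=0,1,2,\dots
\end{equation}

Fix a belief $p=q^{d,n}$ on the star. For $a\in A^*$ put
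\[
z_a=\frac{\rho(a,p_0)}{c\,p_0(\Omega_a)},\qquad
\zeta_a=\begin{cases}z_a\lambda^{-n}&a=d,\\ z_a&a\ne d,\end{cases}
\qquad\text{and let}\qquad
\Gamma=\sum_{a\in A^*}p(\Omega_a)g(\zeta_a).
\]
We have $\pmin\,\rmin/c\le z_a\le1/(c\,\pmin)$, and $g$ is nondecreasing and grows logarithmically. We can therefore choose $C$, independently of $d$ and $n$, so that for $c\le C$ and all $a\in A^*$,
\begin{equation}\label{eq:C}
z_a>3,\qquad \frac{\rmin}{\lambda c}\ge g(\zeta_a)+1.
\end{equation}

\medskip\noindent\emph{Step 3: An upper bound on the minimal loss.}
We show that
\begin{equation}\label{eq:upper}
W_{J^-}(p)\le\Gamma+2\nu\,\one_{\{n=0\}}+O(1/\lambda).
\end{equation}
Let $i_a$ attain $g(\zeta_a)$. Put $n_d=i_d+n$, and $n_a=i_a$ for $a\ne d$. Since $z_a>3$, the minimum defining $g(z_a)$ is not attained at $0$, so $n_a\ge1$ for all $a$. Consider the strategy that uses the prescribed consultants until the belief is one of the points $q^{a,n_a}$, and then selects $a$. The belief is a finite absorbing Markov chain in each state.

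We have $\rho(a,q^{a,n_a})/c=q^{a,n_a}(\Omega_a)\,\zeta_a\lambda^{-i_a}$. Hence the expected regret divided by $c$ is
\begin{equation}\label{eq:regretupper}
\sum_{a\in A^*}\Prob_p(\hat a=a,\ \omega\in\Omega_a)\,\zeta_a\lambda^{-i_a}\le\sum_{a\in A^*}p(\Omega_a)\zeta_a\lambda^{-i_a}.
\end{equation}

To bound the duration, fix $\omega\in\Omega_a$. Let $U=i$ at $q^{a,i}$, and $U=-i$ at $q^{b,i}$ for $b\neq a$. Under $\Prob_\omega$, the expected increment of $U$ is $\mu$ away from the center, and $1-\nu-O(1/\lambda)$ at the center. If $N_0$ is the number of stages spent at the center, optional stopping gives
\[
\E_\omega[\tau]\le\frac{i_a+n\one_{\{a\ne d\}}}{\mu}+\bigl(\nu+O(1/\lambda)\bigr)\E_\omega[N_0].
\]
From $q^{a,i}$ with $i\ge1$, the center is reached with probability at most $1/\lambda$, by the gambler's ruin formula. So at each stage spent at the center, the belief leaves it forever with probability at least $1-\nu-O(1/\lambda)$. Therefore $\E_\omega[N_0]\le3/2$, and $\E_\omega[N_0]=O(1/\lambda)$ if $n\ge1$ and $a=d$. Finally, if $n\ge1$, the states outside $\Omega_d$ have total probability at most $\lambda^{-n}/\pmin$, and $(n+1)\lambda^{-n}\le2/\lambda$. Averaging over $\omega$ and adding \eqref{eq:regretupper} proves \eqref{eq:upper}.

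\medskip\noindent\emph{Step 4: A lower bound on the duration.}
Let $\sigma$ be optimal at $p$ when all of $J^+\cup J^-$ is available. Then $\tau$ has a finite mean in every state. Fix $\omega$, and put $a=a_\omega$ and $b=a_{f(\omega)}$. Define the following counts, which depend on $\omega$:
\begin{itemize}
\item $X$ is the number of yes answers of $j_a$, minus the number of his no answers, plus the number of times that $j_0$ names $a$;
\item $Y$ is the number of no answers of $j_b$, minus the number of his yes answers;
\item $M_0$ is the number of consultations with $j_0$;
\item $M$ is the number of consultations with anyone other than $j_0,j_a,j_b$.
\end{itemize}
Unless a stage is indicated, the counts are evaluated at termination. Write $x^+$ and $x^-$ for the positive and negative parts of $x$. Under $\Prob_\omega$, the processes $\lambda^{-X_t}$ and $\lambda^{-Y_t}$ are nonnegative supermartingales that start at $1$. Since $x^-\le\lambda^{-x-1}$ for every integer $x$, both $\E_\omega[X^-]$ and $\E_\omega[Y^-]$ are at most $1/\lambda$.

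The expected increment of $X_t+Y_t$ is $\mu$ when $j_a$ or $j_b$ is consulted. It is at most $1-\nu\le\mu(1-\nu/2)$ when $j_0$ is consulted, and it is zero otherwise. By optional stopping,
\begin{equation}\label{eq:duration}
\E_\omega[\tau]\ge\E_\omega\Bigl[\frac{X^++Y^+}{\mu}+M+\frac\nu2M_0\Bigr]-O(1/\lambda).
\end{equation}

\medskip\noindent\emph{Step 5: A lower bound on the regret.}
For a terminal history $h$ with $\Prob_\omega(h)>0$, put $\Lambda_\theta=\Prob_\theta(h)/\Prob_\omega(h)$ and
\[
Z=\frac{1}{c\,p(\Omega_a)}\sum_{\theta\notin\Omega_a}p(\theta)\rho(a,\theta)\Lambda_\theta .
\]
For each $\omega\in\Omega_a$ we have $\Prob_\theta(\hat a=a)\ge\E_\omega[\Lambda_\theta\one_{\{\hat a=a\}}]$. Average this over $\omega\in\Omega_a$ with the weights $p(\omega)/p(\Omega_a)$, multiply by $p(\theta)\rho(a,\theta)/c$, and sum over $\theta$ and $a\in A^*$. It follows that the expected regret divided by $c$ is at least $\sum_\omega p(\omega)\E_\omega[Z\one_{\{\hat a=a_\omega\}}]$. It is also at least $\sum_\omega p(\omega)\Prob_\omega(\hat a\ne a_\omega)\rmin/c$. Combining these bounds with the weights $1-1/\lambda$ and $1/\lambda$, and using \eqref{eq:duration}, we get
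\begin{equation}\label{eq:Psi}
w(p,\sigma)\ge\sum_\omega p(\omega)\E_\omega\Bigl[\Psi+\frac\nu2M_0\Bigr]-O(1/\lambda),
\end{equation}
where
\[
\Psi=\frac{X^++Y^+}{\mu}+M+\Bigl(1-\frac1\lambda\Bigr)Z\,\one_{\{\hat a=a_\omega\}}+\frac{\rmin}{\lambda c}\one_{\{\hat a\ne a_\omega\}}.
\]

We bound $\Psi$ history by history. By the definition of the star,
\[
Z\ge\zeta_a\sum_{\theta\notin\Omega_a}\pi_\theta\Lambda_\theta,\qquad\text{where}\qquad
\pi_\theta=\frac{p_0(\theta)\rho(a,\theta)}{\rho(a,p_0)}\ge\pmin\,\rmin,\qquad\sum_{\theta\notin\Omega_a}\pi_\theta=1.
\]
Multiplying the likelihood ratios of the individual signals gives $\Lambda_{f(\omega)}\ge\beta^M\lambda^{-X-Y}$. If $M=0$, it also gives $\Lambda_\theta\ge\lambda^{-X-Y}$ for all $\theta\in\Omega_b$, and $\Lambda_\theta\ge\lambda^{-X}$ for all $\theta\notin\Omega_a\cup\Omega_b$. Consequently,
\begin{align}
Z&\ge\gamma^M\zeta_a\lambda^{-X^+-Y^+}&&\text{always},\label{eq:Z1}\\
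Z&\ge\gamma\,\zeta_a\lambda^{-X^+}&&\text{if $M=0$ and $k\ge3$}.\label{eq:Z2}
\end{align}
Let $Q$ be the event that either $M\ge1$, or $k\ge3$ and $Y\ge1$. Put $\zeta'=(1-1/\lambda)\zeta_a$, and suppose that $\hat a=a$. By \eqref{eq:Z1} and \eqref{eq:gamma},
\[
\Psi\ge M+g(\gamma^M\zeta')\ge g(\zeta')+M\gamma/2.
\]
If $Q$ occurs with $M=0$, then $Y^+/\mu\ge1$, and \eqref{eq:Z2} gives $\Psi\ge1+g(\gamma\zeta')\ge g(\zeta')+\gamma/2$. Moreover, $g(\zeta')\ge g(\zeta_a)-O(1/\lambda)$ by \eqref{eq:g}. If instead $\hat a\ne a$, then $\Psi\ge g(\zeta_a)+1$ by \eqref{eq:C}. In all cases,
\[
\Psi\ge g(\zeta_a)+\frac\gamma2\one_Q-O(1/\lambda).
\]
We insert this in \eqref{eq:Psi}. Since $w(p,\sigma)\le W_{J^-}(p)$, comparison with \eqref{eq:upper} yields
\begin{equation}\label{eq:final}
\sum_\omega p(\omega)\Bigl(\frac\gamma2\Prob_\omega(Q)+\frac\nu2\E_\omega[M_0]\Bigr)\le2\nu\,\one_{\{n=0\}}+O(1/\lambda).
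\end{equation}

\medskip\noindent\emph{Step 6: Proof of the claim.}
Each of the following three cases contradicts \eqref{eq:final} when $\lambda$ is large.

If $\sigma$ starts with a member of $J^+$, then $\Prob_\omega(Q)=1$ for all $\omega$. The left-hand side of \eqref{eq:final} is at least $\gamma/2\ge4\nu$.

If $n\ge1$ and $\sigma$ starts with $j_0$, the left-hand side is at least $\nu/2$.

Suppose that $k\ge3$ and $\sigma$ starts with a consultant $j_e$, $e\in A^*$, who is not the prescribed one. Then $p(\Omega\setminus\Omega_e)\ge\pmin$. Let $\omega\notin\Omega_e$. If $e\ne a_{f(\omega)}$, then $M\ge1$. If $e=a_{f(\omega)}$, then $Y_1=1$ with probability $\lambda/(\lambda+1)$, and in that case the supermartingale $\lambda^{-Y_t}$ shows that $Y\le0$ with conditional probability at most $1/\lambda$. Either way $\Prob_\omega(Q)\ge1-2/\lambda$. The left-hand side is at least $\gamma\pmin/2-O(1/\lambda)=4\nu-O(1/\lambda)$.

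This proves the claim, and with it the theorem.
\end{proof}

\subsection{Revealing consultants and the cost threshold}\label{sec:threshold}

In this section $J^-$ is a separating set of inconclusive consultants, $j_*$ is one further consultant, and $J=J^-\cup\{j_*\}$. A signal of $j_*$ is a \emph{proof} if all the states in which it is possible have the same best action. Let $\ep_\omega$ be the probability that $j_*$ sends a proof in state $\omega$. With two states, $j_*$ is revealing in the sense of CLS exactly when $\ep_r,\ep_\ell>0$.

Let $I_j(\omega,\theta)=\sum_sS_j(s|\omega)\ln\frac{S_j(s|\omega)}{S_j(s|\theta)}$. For $\omega\in\Omega_a$ define
\[
D_\omega=\min_{\pi\in\Delta(\Omega\setminus\Omega_a)}\ \max_{j\in J^-}\sum_\theta\pi(\theta)I_j(\omega,\theta),
\qquad
\overline D_a=\max_{j\in J^-,\ \omega'\in\Omega_a,\ \theta\notin\Omega_a}I_j(\omega',\theta).
\]
These numbers are positive and finite, and $D_\omega$ is Chernoff's rate. With two states, $D_r=\overline D_R=\max_{j\in J^-}I_j(r,\ell)$. Let $K$ be the constant of Lemma~\ref{lem:stop} for $J^-$, let $\beta\in(0,1)$ be a lower bound on the positive signal probabilities of the members of $J^-$, and put
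\[
\kappa=\frac{\beta^2\,\pmin}{100\,|\Omega|\,K}.
\]
Note that $\kappa$ does not depend on $j_*$.

\begin{theorem}\label{thm:threshold}
The following statements hold in $(p_0,J,c)$.
\begin{itemize}
\item[(i)] If $\ep_\omega>0$ for all $\omega$ and $c\le\kappa\exp(-\max_\omega D_\omega/\ep_\omega)$, then every optimal strategy consults $j_*$ at the first stage.
\item[(ii)] Let $a\in A^*$. If $\ep_\omega\ge\ep>0$ for all $\omega\in\Omega_a$ and $c\le\kappa\,\ep\exp(-\overline D_a/\ep)$, then under every optimal strategy, the probability of selecting $a$ without having consulted $j_*$ is zero.
\end{itemize}
\end{theorem}

In case (ii), the action $a$ is selected with probability at least $p_0(\Omega_a)-Kc>0$, so $j_*$ is indeed consulted.

The proof compares two inequalities. Let $\calN$ be the event that $j_*$ is never consulted, and let $\calN_a=\calN\cap\{\hat a=a\}$. Let $T$ be the number of consultations that precede the first consultation with $j_*$, with $T=\tau$ on $\calN$. The first inequality says that postponing $j_*$ is justified only by the chance of not needing him at all.

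\begin{lemma}\label{lem:exchange}
If $\sigma$ is optimal at a belief $p$ with full support, then
$\sum_\omega p(\omega)\ep_\omega\E_\omega[T]\le\Prob_p(\calN)$.
\end{lemma}

\begin{proof}
Draw in advance an infinite sequence of signals for each consultant. Let $F$ be the event that the first signal of $j_*$ is a proof. Both $T$ and $\calN$ are determined by the signals of the other consultants, so they are independent of $F$ given the state.

Let $\sigma'$ start with $j_*$. On $F$, it selects the action that was proved best. Otherwise it follows $\sigma$, using the stored signal when $\sigma$ first calls for $j_*$. Outside $F$, the two strategies select the same action, and $\sigma'$ makes $\one_\calN$ additional consultations. On $F$, the realized loss of $\sigma'$ is $1$, and that of $\sigma$ is at least $T+1-\one_\calN$. Thus the realized loss of $\sigma'$ exceeds that of $\sigma$ by at most $\one_\calN-T\one_F$. By optimality, the expectation of this quantity is nonnegative.
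\end{proof}

The second inequality says that doing without $j_*$ takes a long time.

\begin{lemma}\label{lem:info}
Let $\sigma$ be optimal at a belief $p$ with full support, let $a\in A^*$, and let $\delta>0$. For each $\omega\in\Omega_a$, let $\pi_\omega$ be a distribution on $\{\theta\notin\Omega_a:p(\theta)\ge\delta\}$, and put $D'_\omega=\max_{j\in J^-}\sum_\theta\pi_\omega(\theta)I_j(\omega,\theta)$. Then
\[
\sum_{\omega\in\Omega_a}p(\omega)D'_\omega\E_\omega[T]\ge\Prob_p(\calN_a)\Bigl(\ln\frac{\delta}{Kc}-2\Bigr).
\]
The same holds, with $T=\tau$, in the problem in which only $J^-$ is available.
\end{lemma}

\begin{proof}
Put $y=\ln(\delta/(Kc))$; we may assume $y>2$. Let $\omega\in\Omega_a$ and $\theta\notin\Omega_a$. The history $h$ of the first $T$ consultations determines whether $\calN_a$ occurs. Put $\Lambda=\Prob_\theta(h)/\Prob_\omega(h)$. Apply $-\ln x\ge1-x$ to $x=e^y\Lambda$ on $\calN_a$, and to $x=\Lambda$ elsewhere. With Wald's identity, this gives
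\begin{equation}\label{eq:wald}
\E_\omega\Bigl[\sum_{t=1}^TI_{j_t}(\omega,\theta)\Bigr]=\E_\omega[-\ln\Lambda]\ge y\,\Prob_\omega(\calN_a)-e^y\,\Prob_\theta(\calN_a),
\end{equation}
where $j_t$ is the consultant at stage $t$. Lemma~\ref{lem:stop}, applied at each terminal history in $\calN_a$, gives $\sum_{\theta\notin\Omega_a}p(\theta)\Prob_\theta(\calN_a)\le Kc\,\Prob_p(\calN_a)$. Hence $e^y\Prob_\theta(\calN_a)\le\Prob_p(\calN_a)$ whenever $p(\theta)\ge\delta$, and
\[
\sum_{\omega\in\Omega_a}p(\omega)\Prob_\omega(\calN_a)\ge(1-Kc)\Prob_p(\calN_a).
\]
Summing \eqref{eq:wald} with the weights $p(\omega)\pi_\omega(\theta)$ yields the lower bound $(y-yKc-1)\Prob_p(\calN_a)$. Finally, $yKc\le ye^{-y}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Put $H=\max_\omega D_\omega/\ep_\omega$. Since $Kc<1$, only actions in $A^*$ are selected. Apply Lemma~\ref{lem:exchange}, and then Lemma~\ref{lem:info} for each $a\in A^*$, with $\delta=\pmin$ and with $\pi_\omega$ attaining $D_\omega$:
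\[
H\,\Prob_{p_0}(\calN)\ge\sum_\omega p_0(\omega)D_\omega\E_\omega[T]\ge\Prob_{p_0}(\calN)\Bigl(\ln\frac{\pmin}{Kc}-2\Bigr)\ge(H+1)\Prob_{p_0}(\calN).
\]
So $\Prob_{p_0}(\calN)=0$, and Lemma~\ref{lem:exchange} then gives $T=0$. Thus $j_*$ is consulted at the first stage.

(ii) Put $\eta=\pmin\,\ep/4$ and $\delta=\beta^2\eta/|\Omega|$. The bound on $c$ implies
\begin{equation}\label{eq:cbound}
Kc<\beta\eta,\qquad \ln\frac{\delta}{Kc}-2\ge\frac{\overline D_a}{\ep}.
\end{equation}
Suppose that $\calN_a$ contains a history of positive probability. Along it, the posterior probability of $\Omega\setminus\Omega_a$ starts above $\eta$ and ends at most at $Kc$, and each stage multiplies it by at least $\beta$. So this history passes through a belief $p$ with full support such that $\beta\eta\le p(\Omega\setminus\Omega_a)\le\eta$, and at which a member of $J^-$ is consulted.

From now on we consider the continuation strategy. It is optimal at $p$, and it has $T\ge1$. Every belief that can follow its first stage gives probability at least $\delta$ to some state outside $\Omega_a$. Apply Lemma~\ref{lem:info} at each of these beliefs, with $\pi_\omega$ concentrated on such a state, and average over the first signal. By \eqref{eq:cbound},
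\[
\ep\sum_{\omega\in\Omega_a}p(\omega)\E_\omega[T-1]\ge\Prob_p(\calN_a).
\]
Lemma~\ref{lem:exchange} now gives $\Prob_p(\calN)\ge\ep(1-\eta)+\Prob_p(\calN_a)$. On the other hand,
\[
\Prob_p(\calN)-\Prob_p(\calN_a)\le\Prob_p(\hat a\ne a)\le\eta+Kc\le2\eta .
\]
Hence $\ep\le3\eta$, contrary to the choice of $\eta$.
\end{proof}

\subsection{Sharpness in the two-state problem}\label{sec:sharp}

We return to the model of CLS, with $\Omega=\{r,\ell\}$ and $A=\{R,L\}$. An \emph{$(\ep_r,\ep_\ell)$-revealer} announces the true state $\omega$ with probability $\ep_\omega$, and is silent otherwise. The next theorem shows that if the thresholds of Theorem~\ref{thm:threshold} are multiplied by a large constant, the consultant may not be used at all.

\begin{theorem}\label{thm:sharp}
Let $J^-$ be any separating set of inconclusive consultants. There are $\kappa',H_0>0$, depending only on $J^-$ and $u$, such that for every prior, no optimal strategy consults the revealer $j_*$ with positive probability in either of the following cases:
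\begin{itemize}
\item[(i)] $j_*$ is a $(D_r/H,D_\ell/H)$-revealer, $H\ge H_0$, and $c\ge\kappa'e^{-H}$;
\item[(ii)] $j_*$ is an $(\ep,0)$-revealer, $D_r/\ep\ge H_0$, and $c\ge\kappa'\ep\,e^{-D_r/\ep}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $W=W_{J^-}$, let $\omega^c$ be the state other than $\omega$, and let $\ln^+=\max\{\ln,0\}$. For an interior belief $p$ put
\[
\phi_\omega(p)=\frac{\ln^+(p(\omega^c)/c)}{D_\omega},\qquad\Phi(p)=\sum_\omega p(\omega)\phi_\omega(p).
\]
In this proof the $O(1)$ terms are uniform in $p$ and $c$, and depend only on $J^-$ and $u$.

\medskip\noindent\emph{Step 1: $W=\Phi+O(1)$.}
Under an optimal strategy, $\Prob_p(\hat a=a_\omega)\ge p(\omega)-Kc$. Lemma~\ref{lem:info} with $\delta=p(\omega^c)$ gives
\[
p(\omega)D_\omega\E_\omega[\tau]\ge(p(\omega)-Kc)\Bigl(\ln\frac{p(\omega^c)}{Kc}-2\Bigr)^+\ge p(\omega)D_\omega\phi_\omega(p)-O(1),
\]
since $c\ln(1/c)\le1$. Thus $W\ge\Phi-O(1)$.

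For the reverse inequality, if $\min_\omega p(\omega)\le c$, then stopping at once loses at most $1$. Otherwise we use Chernoff's rule. Let $p_t$ be the posterior and $x_t=\ln(p_t(r)/p_t(\ell))$. Call the more likely state the leader, with ties broken in favor of $r$. While $|x_t|<\ln(1/c)$, consult a consultant who attains $D_\omega$ for the leader $\omega$. Then select the leader's best action. The expected regret is at most $c$.

The consultants used are informative, so each consultation multiplies the expectation of $\sqrt{p_t(r)p_t(\ell)}$ by at most some $\alpha<1$. Hence $\E_p[\sqrt{p_t(r)p_t(\ell)}\,\one_{\{t<\tau\}}]\le\alpha^t$. It follows that $\tau$ has a finite mean. Since $\min_\omega p_t(\omega)\le\sqrt{p_t(r)p_t(\ell)}$, it also follows that the expected number of stages at which the leader is not the true state is $O(1)$.

In state $r$, the expected increment of $x_t$ is $D_r$ when $r$ leads, and is nonnegative otherwise. The increments are bounded, so the expected number of stages at which $r$ leads is at most
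\[
\frac{\ln(1/c)-x_0+O(1)}{D_r}=\phi_r(p)+\frac{\ln(1/p(r))}{D_r}+O(1).
\]
After multiplication by $p(r)$, the last two terms are $O(1)$. The same argument applies to $\ell$, so $W\le\Phi+O(1)$.

\medskip\noindent\emph{Step 2: The loss in each state.}
Let $\sigma$ be optimal for $J^-$ at an interior belief $q$. Obtain $q'$ from $q$ by halving the weight of $\omega$ and dividing both weights by $z=1-q(\omega)/2$. This changes $\phi_r$ and $\phi_\ell$ by $O(1)$. By Step 1,
\[
W(q)-\tfrac12q(\omega)w_\omega(\sigma)=z\,w(q',\sigma)\ge zW(q')=\Phi(q)-\tfrac12q(\omega)\phi_\omega(q)+O(1).
\]
Using Step 1 again, we get $q(\omega)w_\omega(\sigma)\le q(\omega)\phi_\omega(q)+O(1)$.

\medskip\noindent\emph{Step 3: The gain from the revealer.}
Take $H_0$ so large that $\ep_r,\ep_\ell\le1/2$. At an interior belief $p$, let $z$ be the probability that $j_*$ is silent, and let $q$ be the posterior after silence. Then $q(\omega)/p(\omega)\in[1/2,2]$. Let $\sigma$ be optimal for $J^-$ at $q$. By Step 2,
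\begin{equation}\label{eq:gain}
W(p)-zW(q)\le w(p,\sigma)-z\,w(q,\sigma)=\sum_\omega\ep_\omega p(\omega)w_\omega(\sigma)\le\sum_\omega\ep_\omega\bigl(p(\omega)\phi_\omega(p)+O(1)\bigr).
\end{equation}
We show that the right-hand side is less than $1$.

In case (i) it is at most $(\ln(1/c)+O(1))/H\le(H-\ln\kappa'+O(1))/H$, which is less than $1$ for large $\kappa'$.

In case (ii), put $H=D_r/\ep$, $t=\ln(\kappa'D_r)$, and $y=H+\ln H-t$, so that $\ln(1/c)\le y$. Take $H_0\ge e^t$, so that $y\ge H>t$. For $x\in(0,1)$,
\[
(1-x)(y+\ln x)=y+(\ln x-xy)+x\ln(1/x)\le y-\ln y\le H-t.
\]
With $x=p(\ell)$, the right-hand side of \eqref{eq:gain} is therefore at most $(H-t+O(1))/H$. This is again less than $1$ for large $\kappa'$.

Thus $W(p)<1+\sum_sP_{j_*}(p,s)W(p^{j_*,s})$ at every interior belief. The same holds at the two degenerate beliefs, where $W=0$. By \eqref{eq:bellman} for $J^-$, the process $(t\wedge\tau)+W(p_{t\wedge\tau})$ is a submartingale under every strategy, and its conditional expected increment is positive whenever $j_*$ is consulted. Also $W(p_\tau)\le\rho(\hat a,p_\tau)/c$. So a strategy that consults $j_*$ with positive probability has loss greater than $W(p_0)$, and is not optimal.
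\end{proof}

\subsection{A single rival}\label{sec:single}

The construction in Section~\ref{sec:converse} relies on the investor's ability to steer her belief by switching between rivals. The last result shows that this feature cannot be dropped.

\begin{theorem}\label{thm:single}
Suppose that every two states conflict, and that $j_*$ is not inconclusive. Let $j$ be an inconclusive consultant such that $\{j\}$ is separating. There is $C>0$ such that for all $c\le C$, every optimal strategy in $(p_0,\{j,j_*\},c)$ consults $j_*$ with positive probability.
\end{theorem}

\begin{proof}
Let $S$ be the common support of the distributions $S_j(\cdot|\omega)$. Define linear forms on $\mathbb R^S$ by $F_\omega(x)=\sum_sx(s)\ln S_j(s|\omega)$. Call $\omega$ a \emph{leader} at $x$ if it maximizes $F_\omega(x)$. By Gibbs' inequality, $\omega$ is the unique leader at $S_j(\cdot|\omega)$, and hence in a neighborhood of this point. So no $F_\omega$ is a convex combination of two others. It follows that the set on which three given forms agree is a subspace of codimension two.

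Choose states $\omega_0,\omega_1$ in which the signals of $j_*$ have different supports. Choose $x_0\in\Delta(S)$ with unique leader $\omega_0$, outside the finitely many subspaces just described. Choose $x_1\in\Delta(S)$ with unique leader $\omega_1$, outside the hyperplanes spanned by $x_0$ and one of these subspaces. Then there are at most two leaders at each point of the segment $[x_0,x_1]$.

Consider the points of the segment at which some leader has the same support as $\omega_0$ under $j_*$, and the points at which some leader has a different support. These two sets are closed and nonempty, and they cover the segment, so they intersect. We obtain $x\in\Delta(S)$ with exactly two leaders, $\omega$ and $\theta$, where we may assume that $j_*$ refutes $\theta$ at $\omega$.

Take an infinite sequence of signals of $j$ in which each $s$ appears $t\,x(s)+O(1)$ times among the first $t$ terms. Let $p_t$ be the posteriors along it. The ratio $p_t(\omega)/p_t(\theta)$ stays bounded away from zero and infinity, and all the other probabilities tend to zero. So $p_t(\omega),p_t(\theta)\ge\eta$ for all $t$, where $\eta>0$ does not depend on $c$.

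Let $K$ be the constant of Lemma~\ref{lem:stop} for $\{j\}$. Suppose that $Kc<\eta$ and that some optimal strategy never consults $j_*$. This strategy never stops along the sequence, and every finite prefix of the sequence has positive probability. By Lemma~\ref{lem:basic}, $W_{\{j\}}(p_t)=W_{\{j,j_*\}}(p_t)$ for all $t$. By continuity, the same equality holds at a limit point $q$ of $(p_t)$. Hence, in the problem with the two states $\omega,\theta$ and the prior $q$, some optimal strategy never consults $j_*$. Since $q(\omega),q(\theta)\ge\eta$, this contradicts Theorem~\ref{thm:main}(i) once $c$ is below a constant.
\end{proof}

\begin{example}
There are four states, each with its own best action, and $j_*$ reports without error whether the state lies in $\{1,2\}$ or in $\{3,4\}$. By Theorem~\ref{thm:single}, he is used for small $c$ against any single inconclusive rival who separates the states, however accurate that rival is. Yet he certifies no state. By Theorem~\ref{thm:main}(ii), there are five inconclusive rivals in whose presence he is never consulted for small $c$.
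\end{example}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

Conditioning on the first stage gives \eqref{eq:bellman}. Consider a strategy that attains the minimum in \eqref{eq:bellman} at every posterior. Iterating the equation gives
\[
W_J(p)=\E_p[(t\wedge\tau)+W_J(p_{t\wedge\tau})]
\]
for every $t$. Since $0\le W_J\le1/c$, we get $\E_p[\tau]\le1/c$. Letting $t\to\infty$ shows that the strategy is optimal.

Truncating this strategy after $t$ stages increases its loss by at most $\Prob_p(\tau>t)/c\le1/(tc^2)$. So $W_J$ is the uniform limit of the finite-horizon minimal losses. Each of these is a minimum of finitely many linear functions, and therefore $W_J$ is continuous.

Finally, if a continuation after a history of positive probability were not optimal, replacing it by an optimal one would reduce the loss. \qed

\subsection{Proof of Lemma~\ref{lem:stop}}

A \emph{round} consists of one consultation with each of the $m$ members of $J'$. Let $\hat a_n$ be the best action of a maximum likelihood state after $n$ rounds. By separation, there is $\alpha\in(0,1)$ such that for any two conflicting states, the distributions $P,P'$ of a round satisfy $\sum_x\sqrt{P(x)P'(x)}\le\alpha$. Markov's inequality for the square root of the likelihood ratio gives
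\[
\Prob_\omega(\hat a_n\ne a_\omega)\le|\Omega|\alpha^n\qquad\text{for all }\omega.
\]
Fix $n_0$ with $|\Omega|\sum_{n\ge n_0}\alpha^n\le1/4$, and let $N$ be the least integer $N\ge n_0$ with $|\Omega|\alpha^N\le c$.

Suppose that selecting $a$ is optimal at $p$. Put $\delta=p(\Omega\setminus\Omega_a)$ and $z=\rho(a,p)/c$, so that $\delta\le cz/\rmin$. Consider the strategy that selects $a$ after the first round $n\in[n_0,N]$ with $\hat a_n=a$, and selects $\hat a_N$ after round $N$ if there is no such round.

In a state of $\Omega_a$, the expected number of rounds is at most $n_0+1$. In any other state there are at most $N$ rounds, and $a$ is selected with probability at most $1/4$. In every state, a wrong action other than $a$ is selected with probability at most $c$. Since stopping at once is optimal,
\[
z\le m(n_0+1)+\delta mN+\frac z4+1.
\]
Because $cN\to0$ as $c\to0$, there is $c_0>0$ such that $\delta mN\le z/4$ whenever $c\le c_0$. For such $c$ we obtain $z\le2m(n_0+1)+2$, and so $\delta\le c\,(2m(n_0+1)+2)/\rmin$. For $c>c_0$ we have $\delta\le1\le c/c_0$. \qed

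\end{document}
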